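# Releasing Homomorphically Synthesized Policies Without Noise Flooding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy synthesized under approximate homomorphic encryption inherits the decryption error, and this error carries information about the secret key. The standard remedy, noise flooding, sacrifices a number of bits proportional to the statistical security parameter. We show that for Bellman equations the client can instead remove the error exactly, with no further interaction. A deterministic procedure maps every acceptable server reply to the same vector, with no loss in the certified error bound. For relative-entropy-regularized problems with effective horizon $H$, a randomized procedure outputs the exact optimal value plus independent Gumbel noise. It loses $\log_2H+O(1)$ bits and costs a constant number of Bellman sweeps, plus a term independent of the model size. This trade-off is optimal among local procedures, and an ordinary minimum can make local procedures exponentially slower.

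## I. INTRODUCTION

Encrypted policy synthesis lets a client hand a private planning problem to an untrusted server. Suh, Jang, Teranishi, and Tanaka [1] observed that relative-entropy-regularized reinforcement learning (RERL) suits this task. Under deterministic transitions, its value iteration becomes a linear recursion $Z_{k+1}=AZ_k+w$, which can be run under the CKKS cryptosystem [2] without help from the client. They also bounded the error of the decrypted result.

This paper asks what happens next: *can the resulting policy be shown to the server?* The policy formula of [1] consists of ratios of decrypted values, so anyone who knows the model of one session can recover those values from the policy table. Li and Micciancio [3] showed that approximate decryptions of known ciphertexts yield linear equations in the secret key. A dishonest server can also hide secret-dependent signals inside the permitted error.

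The standard defense adds Gaussian noise after decryption. For statistical security parameter $\kappa$, the analysis of [4] requires noise at least about $2^{\kappa/2}$ times the error bound. Smaller noise has been tested against known attacks [5] and justified from the structure of honestly generated errors [6]. The conflict between flooding and control performance is studied in [7].

Flooding leaves one resource unused: the client knows the equation that the answer must satisfy. Two classical ideas suggest using such knowledge, but neither applies directly. Rejection sampling, as in lattice signatures [8], removes a shift that the sampler knows, whereas our client knows only the Bellman residual. Adaptive correct rounding [9] occasionally needs an expensive computation, at times that depend on the error.

We make four contributions:

- We give a deterministic procedure whose output is the same for every acceptable reply. It covers regularized and unregularized problems and costs $O(H)$ sweeps.
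- For RERL, including stochastic transitions, we give a procedure whose output *distribution* is the same for every acceptable reply. It can be run in $O(1)$ sweeps plus $O(H\kappa)$ operations, missing this deadline with probability at most $2^{-\kappa}$.
- We reduce the security of publishing either output to ordinary chosen-plaintext security, and bound the gain of a dishonest server.
- We prove a matching lower bound for local procedures, and an exponential one when the Bellman operator contains a minimum.

To our knowledge, these are the first non-interactive guarantees for this task that tolerate arbitrary bounded errors with a precision loss independent of $\kappa$.

*Notation:* We write $\|\cdot\|$ for the infinity norm and $\lfloor\cdot\rfloor_\rho$ for rounding down to a multiple of $\rho$. Inequalities, rounding, and the addition of scalars act entrywise on vectors. Running times count real arithmetic, $\exp$, $\log$, rounding, and uniform random draws at unit cost.

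## II. PRELIMINARIES

### A. Bellman Equations

A model has $S$ ordinary states, an absorbing state $x_{\rm abs}$, a finite action set, costs $C$, transition probabilities $P$, and a default policy $b$. The discount is $\gamma=1-1/H$ for an integer $H\ge2$. Every $V\in\mathbb R^S$ is extended by $V(x_{\rm abs})=0$. Define

$$Q_V(x,u)=C(x,u)+\gamma\sum_{x'}P(x'|x,u)V(x'),$$

$$(TV)(x)=\begin{cases}-\lambda\log\sum_u b(u|x)e^{-Q_V(x,u)/\lambda},&\lambda>0,\\ \min_uQ_V(x,u),&\lambda=0.\end{cases}$$

Let $M$ be the number of nonzero transition probabilities. One evaluation of $T$, called a *sweep*, takes $O(M)$ time.

The operator $T$ is monotone and satisfies $T(V+s)\le TV+\gamma s$ for $s\ge0$. It is therefore a contraction, with a unique fixed point $V^*$.

**Lemma 1.** *Let $\rho>0$. If $TV\le V+\rho$, then $V^*\le V+H\rho$. If $TV\ge V-\rho$, then $V^*\ge V-H\rho$.*

*Proof.* Let $s\ge0$ be least with $V^*\le V+s$. Then $V^*\le T(V+s)\le V+\rho+\gamma s$, so $s\le H\rho$. For the second claim, let $s\ge0$ be least with $V\le V^*+s$. Then $V\le TV+\rho\le V^*+\gamma s+\rho$, so again $s\le H\rho$. ∎

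The recursion of [1] is a special case. Its matrix $A$ is nonnegative with row sums below one [1, proof of Lemma 3]. Choose $\gamma\ge\|A\|$ and use a single action with $C=w$ and $P=A/\gamma$, sending the remaining probability to $x_{\rm abs}$. Then $TZ=AZ+w$ for every $\lambda$.

### B. Admissible Replies

Fix a public tolerance $\rho>0$. A decrypted reply $\tilde V\in\mathbb R^S$ is *admissible* if its residual $r=T\tilde V-\tilde V$ satisfies $\|r\|\le\rho$. The client checks this in one sweep, and Lemma 1 then certifies $\|\tilde V-V^*\|\le H\rho$.

We assume nothing else about the reply. Its error may be any function of the secret key.

## III. MAIN RESULTS: ERROR-INDEPENDENT RELEASE

### A. A Deterministic Procedure

Rounding $\tilde V$ does not remove its error, because two replies can lie on opposite sides of a rounding boundary. We round the equation instead, and select its least solution.

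**Procedure 1.** Set $V=\lfloor\tilde V-2H\rho\rfloor_\rho$. While some state has $(TV)(x)\ge V(x)+\rho$, increase $V(x)$ by $\rho$. Return $V$.

The loop is the classical worklist computation of an extremal fixed point [10], [11]. The reply only provides a nearby starting point.

**Theorem 1.** *For every model with $\lambda\ge0$ there is a vector $V^\circ$, depending only on the model and $\rho$, such that*

$$V^*-H\rho\le V^\circ\le V^*.$$

*Procedure 1 returns $V^\circ$ for every admissible reply, in worst-case time $O(HM)$.*

*Proof.* Let $\mathcal P=\{V\in(\rho\mathbb Z)^S:TV<V+\rho\}$. This set contains $\lfloor V^*\rfloor_\rho$, because

$$T\lfloor V^*\rfloor_\rho\le V^*<\lfloor V^*\rfloor_\rho+\rho .$$

It is closed under entrywise minima by monotonicity, and bounded below by $V^*-H\rho$ by Lemma 1. Since it is discrete, it has a least element $V^\circ$, which satisfies the stated bounds.

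The initial vector obeys $V^*-(3H+1)\rho<V\le V^*-H\rho\le V^\circ$. Suppose that $V\le V^\circ$ and that the procedure increases $V(x)$. Then

$$V(x)+\rho\le(TV)(x)\le(TV^\circ)(x)<V^\circ(x)+\rho .$$

Both vectors lie on the grid, so $V(x)+\rho\le V^\circ(x)$. Hence $V\le V^\circ$ throughout, and each entry increases at most $3H$ times. At termination $V\in\mathcal P$, which forces $V=V^\circ$.

For the running time, store $Q_V$ and a list of the states that pass the loop test. An increase at $x'$ changes only those $Q_V(x,u)$ with $P(x'|x,u)>0$. If $\lambda>0$, maintain the sum inside each logarithm. If $\lambda=0$, maintain the number of actions with $Q_V(x,u)<V(x)+\rho$, and recount when $V(x)$ increases. Each transition and each state-action pair is processed $O(H)$ times, at constant cost. ∎

### B. A Constant Number of Sweeps for RERL

Procedure 1 saves only a logarithmic factor over value iteration from scratch. For $\lambda>0$ we can do much better by sampling the error without computing it.

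The construction uses Bernoulli factories [12], particularly the Poisson construction for exponentials (see [13]). It also uses random walks for linear systems [14] and subcritical recursive sampling [15]. Monte Carlo estimators of regularized values appear in [16], [17]. Here we need an exact output law together with an exponential tail bound on the total work.

We first express the soft minimum as a random Boolean formula. For $D>0$, put $p=1-e^{-D}$ and define distributions on the positive integers by

$$\Pr[K=k]=\frac{p^k}{kD},\qquad \Pr[L=l]=\frac{D^l}{l!\,(e^D-1)}. \tag{1}$$

**Lemma 2.** *Let $\pi$ be a distribution on actions and let $y_u\in[0,1]$. Independently draw $K$, copies $L_1,\dots,L_K$ of $L$, and actions $u_1,\dots,u_K\sim\pi$. Given these, let $Y_{ij}$ be independent bits with means $y_{u_i}$. Then*

$$\Pr\Big[\bigwedge_{i\le K}\bigvee_{j\le L_i}Y_{ij}=1\Big]=-\frac1D\log\sum_u\pi(u)e^{-Dy_u}. \tag{2}$$

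*If $D\le1/8$, the number of bits $J=\sum_iL_i$ satisfies $\mathbb E\,2^J\le2+3D$.*

*Proof.* The generating functions of (1) are

$$\mathbb E s^K=-\frac{\log(1-ps)}D,\qquad \mathbb E s^L=\frac{e^{Ds}-1}{e^D-1}.$$

Given $u_i=u$, the $i$th disjunction is true with probability $1-\mathbb E(1-y_u)^L=(1-e^{-Dy_u})/p$. The disjunctions are therefore independent, each true with probability $\phi=(1-\sum_u\pi(u)e^{-Dy_u})/p$. Evaluating $\mathbb E\phi^K$ gives (2).

Composing the generating functions gives $\mathbb E\,2^J=-D^{-1}\log(1-2\sinh D)$. The last claim follows from

$$-\log(1-2\sinh t)\le2t+3t^2,\qquad 0\le t\le1/8. \tag{3}$$

To check (3), note that $v=2\sinh t\le2t+t^2/20\le2.01t<0.26$. Hence

$$-\log(1-v)\le v+\frac{v^2}{2(1-v)}\le2t+2.8t^2.\qquad∎$$

Now fix an admissible reply, and set

$$D=\frac{2\gamma H\rho}{\lambda},\qquad\tilde\pi(u|x)\propto b(u|x)e^{-Q_{\tilde V}(x,u)/\lambda}.$$

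The recursive routine $\mathsf{Coin}(x)$ uses fresh randomness in each call:

1. If $x=x_{\rm abs}$, return a fair bit.
2. Otherwise, with probability $1/H$, return a bit with mean $\frac12+\frac{r(x)}{2\rho}$.
3. With the remaining probability, return the formula of Lemma 2 with $\pi=\tilde\pi(\cdot|x)$. Obtain each $Y_{ij}$ by drawing a new $x'\sim P(\cdot|x,u_i)$ and calling $\mathsf{Coin}(x')$.

**Lemma 3.** *Suppose $\lambda\ge12H^2\rho$. The total number $n$ of calls generated by $\mathsf{Coin}(x)$, including the first, satisfies $\mathbb E\,e^{n/(4H)}\le2$. The probability $g(x)$ of returning $1$ satisfies*

$$V^*(x)=\tilde V(x)+H\rho\,(2g(x)-1). \tag{4}$$

*Proof.* The calls form a subtree of a branching process in which a node has no children with probability $1/H$, and $J$ children otherwise. Let $n_d$ count the nodes of this process at depth less than $d$, and put $F_d=\mathbb E\,e^{n_d/(4H)}$, so that $F_0=1$.

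We have $D\le1/(6H)<1/8$. If $F_d\le2$, Lemma 2 gives

$$F_{d+1}\le e^{1/(4H)}\Big[\frac1H+\gamma\Big(2+\frac1{2H}\Big)\Big]\le2e^{1/(4H)}\Big(1-\frac1{4H}\Big)\le2.$$

Monotone convergence proves the moment bound. In particular, the routine terminates almost surely.

Let $W$ denote the right side of (4). It vanishes at $x_{\rm abs}$, where $g=1/2$. Fix an ordinary state $x$, put $y_u=\sum_{x'}P(x'|x,u)g(x')$, and let $\Phi$ be the right side of (2) for $\pi=\tilde\pi(\cdot|x)$. Then

$$Q_W(x,u)=Q_{\tilde V}(x,u)-\gamma H\rho+\lambda Dy_u,$$

and consequently

$$(TW)(x)=(T\tilde V)(x)-\gamma H\rho+2\gamma H\rho\,\Phi .$$

By Lemma 2 and the definition of the routine,

$$g(x)=\frac1H\Big(\frac12+\frac{r(x)}{2\rho}\Big)+\gamma\Phi .$$

Substitution gives $W(x)=\tilde V(x)+r(x)-(H-1)\rho+2\gamma H\rho\,\Phi$. Since $H-1=\gamma H$, we obtain $W=TW$, and thus $W=V^*$. ∎

The client can now flip a coin whose bias encodes the unknown error. Thinning a Poisson process with this coin cancels the error exactly.

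**Procedure 2.** Choose a noise scale $\sigma\ge16H\rho$ and put $\mu=2H\rho/\sigma$. Independently for each ordinary state $x$, start with $\tau=0$ and repeat the following round:

1. Add an independent $\mathrm{Exp}(1)$ variable to $\tau$.
2. Draw $R\sim\mathrm{Poisson}(\mu)$ and call $\mathsf{Coin}(x)$ a total of $R$ times.
3. If none of these calls returns $1$, stop and output $\hat V(x)=\tilde V(x)-H\rho+\sigma\log\tau$.

**Theorem 2.** *Suppose that $\lambda\ge12H^2\rho$, or that the model has a single action. For every admissible reply, the output of Procedure 2 has exactly the law of*

$$\big(V^*(x)+\sigma\log E_x\big)_x,\qquad E_x\ \text{independent }\mathrm{Exp}(1). \tag{5}$$

*For every $\kappa>0$, with probability at least $1-2^{-\kappa}$ the procedure makes at most*

$$n_\kappa=12SH^2\rho/\sigma+3H\kappa$$

*calls, including recursive ones, and runs in time $O(M+n_\kappa)$. In particular, $\sigma=12H^2\rho$ gives time $O(M+H\kappa)$.*

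*Proof.* With a single action, $T$ does not depend on $\lambda$, so we run the procedure with $\lambda=12H^2\rho$. Lemma 3 thus applies in both cases.

A round stops with probability $\theta=\mathbb E(1-g(x))^R=e^{-\mu g(x)}$, independently of the exponential variables. Hence $\tau$ is exponential with rate $\theta$, and we may write $\tau=E_x/\theta$. Then

$$\hat V(x)=\tilde V(x)-H\rho+2H\rho\,g(x)+\sigma\log E_x .$$

By (4), this is (5).

Let $n_x$ count all calls made for the entry $x$. Continuing until the first round with $R=0$ can only increase this count. We have $\mathbb E[2^R;R\ge1]=2\sinh\mu$ and $\mu\le1/8$. Lemma 3 and (3) therefore yield

$$\mathbb E\,e^{n_x/(4H)}\le\sum_{j\ge0}(2\sinh\mu)^je^{-\mu}\le e^{\mu+3\mu^2}\le e^{3\mu/2}. \tag{6}$$

By independence and Markov's inequality,

$$\Pr\Big[\sum_xn_x>6H\mu S+4H\kappa\log2\Big]\le2^{-\kappa}.$$

This threshold is at most $n_\kappa$.

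The residuals and the alias tables [18] for $\tilde\pi$ and $P$ take $O(M)$ time to prepare. Sampling $K$, $L$, or $R$ by inversion takes time proportional to one plus its value. Every round except the last at each state makes a call. The remaining time is therefore $O(S+\sum_xn_x)$. ∎

Since $\Pr[|\log E_x|>t]\le2e^{-t}$, the output satisfies $\|\hat V-V^*\|\le\sigma\log(2S/\eta)$ with probability at least $1-\eta$. The parameter $\kappa$ affects only the deadline and has no effect on the accuracy.

### C. Security of the Released Policy

Consider $q$ sessions under one key. The models may be drawn beforehand or chosen adaptively by the server, which holds the public and evaluation keys.

In the *real experiment*, the client encrypts a model, decrypts the reply, and tests admissibility. If the test fails, it announces rejection and retires the key. Otherwise it runs one of the two procedures and publishes the output at a fixed deadline, given by Theorem 1 or 2. If the deadline is missed, it publishes a failure symbol.

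In the *ideal experiment*, the client never decrypts. It publishes $V^\circ$, or a fresh sample of (5), computed from the model alone.

**Theorem 3.** *Assume the hypotheses of the procedure used.*

*(a) If each reply is inadmissible with probability at most $\eta$, the two experiments are within total variation distance $q(\eta+2^{-\kappa})$. This holds jointly for the keys, the models, and the server's view.*

*(b) For an arbitrary server, there is an ideal server of essentially the same running time with the following property. Every event $\mathcal E$ determined by the keys, the models, and the server's final output satisfies*

$$\Pr\nolimits_{\rm real}[\mathcal E]\le(q+1)\Pr\nolimits_{\rm ideal}[\mathcal E]+q2^{-\kappa}.$$

*For Procedure 1, the terms $2^{-\kappa}$ are absent.*

*Proof.* Modify the real experiment so that the completed output is always published at the deadline. This changes it by at most $q2^{-\kappa}$ in total variation.

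Condition on the entire past, including the secret key and an admissible reply. By Theorem 1 or 2, the published vector has the ideal law, so it can be drawn directly from the model. The secret key now serves only to determine the index $I\in\{1,\dots,q,\infty\}$ of the first rejection.

If $I=\infty$, the modified and ideal experiments agree. A union bound over the first rejection or missed deadline proves (a).

For (b), the ideal server guesses $I$ uniformly and runs the real server, simulating a rejection at the guessed session. Couple all other randomness. The guess is correct with probability $1/(q+1)$, independently of the modified run, and in that case the two runs agree. ∎

The ideal outputs can be generated without the key, by plaintext value iteration followed by the same procedure. Ordinary chosen-plaintext security therefore applies to the ideal experiment. For example, key recovery remains negligible for polynomial $q$ and negligible $2^{-\kappa}$, even against a dishonest server.

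The conclusion extends to any policy computed from the model and the output, however long that policy is observed. Retiring the key matters, since repeated accept/reject answers can reveal it [19].

### D. Lower Bounds

Consider a procedure that produces the single entry at a state $x_0$. It may read the whole reply, which is promised to be admissible, and we count only its reads of the costs.

The procedure has *accuracy factor* $a\ge1$ if, on every input, its output is within $aH\rho$ of $V^*(x_0)$ with probability at least $3/4$. It has *leakage* $\delta$ if, for each model, any two admissible replies give output laws within total variation distance $\delta$. No particular output law is prescribed.

**Theorem 4.** *Consider such a procedure for models with costs in $[1,2]$.*

*(a) Let $k\ge0$ and $3a\rho\le\gamma^k$. On some single-action input, the procedure reads a cost at distance $k$ from $x_0$ with probability at least $\gamma^k/(6a)-\delta$.*

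*(b) Let $\lambda=0$, $12a\rho\le1$, and $\delta\le1/(48a)$. On some deterministic two-action input, the expected number of costs read is at least $2^{\lfloor H/(12a)\rfloor}/(48a)$.*

*Proof.* Suppose models $0,\dots,m$ differ only in their costs, and their optimal values $V_j$ satisfy two conditions:

- $V_j$ is admissible for model $j+1$.
- $|V_m(x_0)-V_0(x_0)|>2aH\rho$.

Let $p_j$ be the probability that, given model $j$ and reply $V_j$, the procedure reads a cost that differs in model $j+1$. Changing the model to $j+1$ changes the output law by at most $p_j$. Changing the reply to $V_{j+1}$ then changes it by at most $\delta$. By accuracy, the first and last laws are at distance at least $1/2$. Hence

$$\sum_{j<m}(p_j+\delta)\ge\frac12 . \tag{7}$$

In both parts we take $m=\lfloor2a/\gamma^k\rfloor+1\le3a/\gamma^k$.

(a) Take a path $x_0\to\dots\to x_k$ with a loop at $x_k$. In model $j$, the cost is $1+j\rho$ at $x_k$ and $1$ elsewhere. The costs lie in $[1,2]$ because $m\rho\le1$. The residual of $V_j$ in model $j+1$ has norm $\rho$, and $V_j(x_0)=H+jH\rho\gamma^k$. Both conditions hold, so (7) gives some $p_j\ge1/(2m)-\delta$.

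(b) Take $k=H$. Since $\gamma^H\ge1/4$, we have $m\le12a$ and $m\rho\le1$. Use a complete binary tree of depth $H$ rooted at $x_0$. At each inner state the two actions select a child and cost $1$. Each leaf loops forever.

Put $G=2^{\lfloor H/m\rfloor}$. Let $\Lambda_0$ be the set of leaves, and let $\Lambda_{j+1}$ be a uniformly random subset of $\Lambda_j$ of size $|\Lambda_j|/G$. In model $j$, both actions at leaf $\ell$ cost

$$2-\rho\max\{i\le j:\ell\in\Lambda_i\}.$$

Consecutive models differ in cost by at most $\rho$, and $V_j(x_0)=V_0(x_0)-jH\rho\gamma^H$. Thus (7) holds for every choice of the sets.

Suppose the expected number of reads is at most $n$ on every input. Model $j$ and its reply depend only on $\Lambda_0,\dots,\Lambda_j$. Given these sets, any particular leaf lies in $\Lambda_{j+1}$ with probability at most $1/G$. Hence $\mathbb E p_j\le n/G$. Averaging (7) gives

$$n\ge G\Big(\frac1{2m}-\delta\Big)\ge\frac{G}{48a}.\qquad∎$$

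With $k=0$, part (a) shows that all post-processing that ignores the model, including every form of flooding or rounding, has leakage at least $1/(6a)$. Running $k$ sweeps before entrywise flooding still leaves leakage at least $\gamma^k/(6a)$.

With $k=H$ and $\delta\le1/(48a)$, a procedure that reaches states by following transitions needs $\Omega(H/a)$ expected steps per entry. Procedure 2 attains this. It has $\delta=0$ and $a=2\sigma/(H\rho)$, since $\Pr[|\log E_x|\le2]>3/4$. By (6) and Jensen's inequality, it makes at most $24H/a$ expected calls per entry.

Part (b) shows that for fixed $a$, an ordinary minimum raises this cost from linear to exponential in $H$. The min-free structure that helps the server in [1] therefore helps the client as well.

## IV. APPLICATION TO ENCRYPTED RERL

By [1, Lemma 4], the decrypted iterates satisfy

$$\tilde Z_{k+1}=A\tilde Z_k+w+\epsilon_k,\qquad\|\epsilon_k\|\le\beta .$$

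With $\gamma\ge\|A\|$, this gives $\|\tilde Z_k-Z^*\|\le\gamma^k\|\tilde Z_0-Z^*\|+H\beta$. The limiting error bound is $H\beta$, and the error is at most $2H\beta$ from some index $k_0$ on.

Let the server return the homomorphic sum of the $H$ iterates starting at $k_0$. Addition introduces no error [1, Lemma 1]. Their average $\bar Z$ satisfies

$$A\bar Z+w-\bar Z=\frac1H\Big(\tilde Z_{k_0+H}-\tilde Z_{k_0}-\sum_{k=k_0}^{k_0+H-1}\epsilon_k\Big).$$

The real part of $\bar Z$ is therefore admissible with $\rho=5\beta$. Both procedures apply, with no condition on the regularization constant.

The grid worlds of [1] have $\|A\|\le e^{-0.05}<20/21$, so we may take $H=21$. The table evaluates our bounds for $\kappa=128$; its entries are calculated, not measured.

| Release method | Error bound or noise scale | Bits lost relative to $H\beta$ | Client work after one sweep |
|---|---|---|---|
| Gaussian flooding [4] | about $2^{64}H\beta$ or more | about 64 or more | $O(S)$ |
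| Procedure 1 | $5H\beta$ | 2.3 | at most 63 increments per state |
| Procedure 2 | $60H^2\beta$ | 10.3 | at most $S+8064$ calls |

As in [1], the reconstructed policy is accurate only where the desirability values are large compared with the error.

## V. CONCLUSION

A client that knows its Bellman equation can make the released solution exactly independent of the decryption error. Monotonicity gives a deterministic method for every discounted model. Relative entropy regularization gives a method that needs only a constant number of sweeps and is optimal among local procedures.

Both methods use the plaintext model, so they do not replace flooding for arbitrary circuits. Procedure 2 is analyzed in exact real arithmetic, and a finite-precision implementation remains to be studied. Our lower bounds concern single entries. It is open whether sharing work between entries can achieve the accuracy of Theorem 1 in $O(1)$ sweeps.
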